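# A Tilted Sphere-Packing Bound and Exact Maximal Error Exponents for Nearly Additive Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive a single-letter sphere-packing bound on the maximal error exponent of a two-user discrete memoryless (DM) multiple-access channel (MAC). It exploits the correlated codeword pairs that two good codebooks cannot avoid. We then prove a matching coding theorem for all channels sufficiently close to an additive channel $Z=(X,Y)+U$ with finite-field inputs and nondegenerate noise. On any prescribed compact set of rate pairs where the joint error of both users dominates, this gives the exact maximal-error reliability function at every sum rate from the critical rate upward. For almost every such channel, and all but finitely many of these sum rates, the exact value, when positive, is strictly smaller than both the bound of Nazari, Pradhan and Anastasopoulos and the average-error reliability function.

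## 1 Introduction

We study how fast the error probability of the worst message pair can decay on a two-user DM-MAC. Such a channel is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, acting on blocks by
$$W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^nW(z_t|x_t,y_t).$$
Under the average error criterion, its capacity region [1] consists of the rate pairs with
$$R_X\le I(X\wedge Z|Y\Theta),\quad R_Y\le I(Y\wedge Z|X\Theta),\quad R_X+R_Y\le I(XY\wedge Z|\Theta)\tag{1}$$
for some inputs that are independent given a time-sharing variable $\Theta$. Dueck [2] showed that the region can shrink under the maximal error criterion.

Haroutunian [3] gave a sphere-packing bound for the MAC. For maximal error, Nazari, Pradhan and Anastasopoulos [4] sharpened it to
$$E_{sp}(R_X,R_Y)=\max_{P_{XY}}\ \inf_{V:(R_X,R_Y)\notin C_V(P_{XY})}D(V\|W|P_{XY}),\tag{2}$$
where $C_V(P_{XY})$ is the region (1) of the channel $V$ with input marginal $P_{XY}$. They later obtained a sphere-packing bound for average error and a minimum-distance bound for maximal error [5]. Liu and Hughes [6] gave a random coding bound for average error. Haim, Kochman and Erez [7] used linear codes to attain the best known single-user exponent on modulo-additive MACs, and to improve the achievable exponent of nearby channels. For maximal error, Ahlswede and Cai [8] found the list-code capacity region of certain deterministic MACs, and Wei and Kosut [9] gave a second-order converse.

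The bound (2) looks only at the most frequent joint type of the code. The maximal error, however, may be decided by exponentially rare pairs of correlated codewords. Our bound, Theorem 2, accounts for these pairs. It holds for every DM-MAC and can be used alongside (2), although we do not claim that it is always the smaller of the two.

Our main result, Theorem 4, concerns an open neighborhood of a regular additive channel, as defined in Section 2. There the bound implies that the maximal error exponent is at most
$$E^\star(R)=\sup_{P_X,P_Y}\ \min\big\{D(V\|W|P_{XY}):\ I(X\wedge Y)+I(XY\wedge Z)\le R\big\}\tag{3}$$
for all sum rates $R=R_X+R_Y$ above a prescribed $\epsilon>0$. The minimum is over $V$ and over all $P_{XY}$ with marginals $P_X,P_Y$. In contrast with (2), the dependence between the inputs is now chosen against the code.

On a prescribed compact set of rate pairs where the joint error dominates, (3) is the exact exponent all the way down to the critical sum rate, as in the single-user theory. We know of no earlier determination of this exponent over such a range for an open set of MACs. We do not quantify the neighborhood, and we claim no tightness below the critical rate or where a single-user error dominates.

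Several ideas are borrowed. Austrin, Kaski, Koivisto and Nederlof [10] used reverse hypercontractivity to find correlated pairs in zero-error codes for the adder channel; see also [11]. Our Lemma 1 is an inequality of this kind in the entropic form of [12], [13], and it is extended to blocks by Marton's sequential coupling [14]. Yavas and Tan [15] control dependence within codewords through the output distribution, under a rank condition, in a second-order converse for average error. The coding theorem uses Gallager's bounding method [16] and the spanning argument of Zyablov and Pinsker [17] for random linear codes.

The step that makes our converse exact is to apply reverse hypercontractivity to noisy copies of the codebooks. Its loss is then repaid in full by a deficit in the output entropy.

Section 2 fixes notation. Section 3 states the results and derives the sphere-packing bound from an intermediate converse. That converse, the coding theorem and the tightness theorem are proved in the Appendix.

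## 2 Preliminaries

Logarithms are natural. We put $\mathcal S=\mathcal X\times\mathcal Y$ and $s=(x,y)$. The set of sequences of type $P$ is $\mathcal T_P$, and $\Pi(P_X,P_Y)$ is the set of distributions on $\mathcal S$ with the given marginals. An input distribution $P$ and a channel $V$ give the joint distribution $P\times V$ and the output distribution $PV$. Under $P\times V$, write
$$I(P)=I(X\wedge Y),\qquad I(P,V)=I(XY\wedge Z),\qquad L(P,V)=I(P)+I(P,V).$$
The index $\beta$ ranges over $\{X,Y,XY\}$, and $R_{XY}=R_X+R_Y$.

An $(n,M,N)$ code has words $\mathbf u_1,\dots,\mathbf u_M\in\mathcal X^n$ and $\mathbf v_1,\dots,\mathbf v_N\in\mathcal Y^n$, and disjoint decoding sets $D_{ij}\subset\mathcal Z^n$. Its maximal error probability is
$$P_e^m=\max_{i,j}W^n(D_{ij}^c|\mathbf u_i,\mathbf v_j).$$
The reliability function $E_m(R_X,R_Y)$ is the upper limit of $-\frac1n\log P_e^m$ for the best codes with $M\ge e^{nR_X}$ and $N\ge e^{nR_Y}$. Its analogue for average error is $E_{av}$.

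Liu and Hughes [6] showed that $E_{av}\ge\min_\beta E^{LH}_\beta$ for any input distributions $p,q$, where
$$E^{LH}_\beta=\min_{P\in\Pi(p,q),\,V}\big[D(V\|W|P)+I(P)+|L_\beta-R_\beta|^+\big],\tag{4}$$
with $L_X=I(X\wedge YZ)$, $L_Y=I(Y\wedge XZ)$ and $L_{XY}=L$. We use this only for comparison.

An *additive* MAC has finite fields $\mathcal X,\mathcal Y$, output alphabet $\mathcal Z=\mathcal S$, and $W_0(z|s)=w(z-s)$. For $\rho\ge0$, let $w_\rho$ be the distribution proportional to $w^{1/(1+\rho)}$. The channel is *regular* if $w>0$ and no $w_\rho$ has a vanishing Fourier coefficient. The latter condition says that every matrix $w_\rho(z-s)$ is invertible.

Let $\mathcal S_X=\mathcal X\times\{0\}$, $\mathcal S_Y=\{0\}\times\mathcal Y$ and $\mathcal S_{XY}=\mathcal S$. For a random variable $U$ on $\mathcal S$, let $\bar U$ be its coset modulo $\mathcal S_\beta$. Define
$$\psi_\beta(\rho)=\log\sum_{c\in\mathcal S/\mathcal S_\beta}\Big(\sum_{u\in c}w(u)^{\frac1{1+\rho}}\Big)^{1+\rho}=\max_{P_U}\big[\rho H(U|\bar U)-D(P_U\|w)\big].\tag{5}$$
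The equality follows from Gibbs' inequality, applied first within each coset and then across cosets. For $\beta=XY$ the unique maximizer is $w_\rho$. The random coding exponents of the three kinds of error on $W_0$ are
$$e_\beta(R)=\max_{0\le\rho\le1}\big[\rho(\log|\mathcal S_\beta|-R)-\psi_\beta(\rho)\big].$$
We say that *the joint error dominates* on the open set
$$\mathcal R(w)=\big\{(R_X,R_Y):\ R_X,R_Y>0,\ \ e_{XY}(R_X+R_Y)<\min\{e_X(R_X),e_Y(R_Y)\}\big\}.$$

## 3 Main result

The sphere-packing bound rests on a converse in which the test channel may depend on the joint type of the transmitted pair.

**Definition 1.** A *tilt* $\Gamma=(p,q,\sigma,k)$ consists of positive distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, a number $0\le\sigma<1$, and a function $k:\mathcal S\to[-\frac14,\frac14]$ with
$$\sum_xp(x)k(x,y)=0\ \text{ for all }y,\qquad\sum_yq(y)k(x,y)=0\ \text{ for all }x.$$
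Put $K=1+\sigma^2k$. Define the channel $T_X(x'|x)=\sigma1\{x'=x\}+(1-\sigma)p(x')$, and define $T_Y$ likewise from $q$. Let
$$g_\Gamma(P)=\sum_sP(s)\log K(s)+\tfrac5{12}\big[D(P_XT_X\|p)+D(P_YT_Y\|q)\big].$$
A MAC $V$ is *$\Gamma$-revealing* if there are channels $G_X:\mathcal Z\to\mathcal X$ and $G_Y:\mathcal Z\to\mathcal Y$ such that, for all $(x,y)$,
$$(VG_X)(\cdot|x,y)=T_X(\cdot|x),\qquad(VG_Y)(\cdot|x,y)=T_Y(\cdot|y).$$

**Theorem 1.** *Consider an $(n,M,N)$ code with distinct words $\mathbf u_i$ of type $P_X$ and distinct words $\mathbf v_j$ of type $P_Y$. Fix a tilt $\Gamma$, and assign a $\Gamma$-revealing channel $V_P$ to every joint type $P\in\Pi(P_X,P_Y)$. Suppose that $V_P^n(D_{ij}^c|\mathbf u_i,\mathbf v_j)\le\lambda$ whenever $(\mathbf u_i,\mathbf v_j)\in\mathcal T_P$. Then*
$$\frac{1-\lambda}n\log MN\le\max_P\big[I(P,V_P)+g_\Gamma(P)\big]+\frac{|\mathcal S|\log(n+1)+\log2}n.$$

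**Theorem 2 (Sphere-packing bound).** *For any DM-MAC $W$, any $R,\delta>0$ and all sufficiently large $n$, every $(n,M,N)$ code with $\frac1n\log MN\ge R+\delta$ has*
$$P_e^m\ge\exp\{-n(\tilde E(R)+\delta)\},$$
*where*
$$\tilde E(R)=\sup_{P_X,P_Y}\ \inf_\Gamma\ \sup_{P\in\Pi(P_X,P_Y)}\ \inf_{\substack{V\ \Gamma\text{-revealing}\\ I(P,V)+g_\Gamma(P)\le R}}D(V\|W|P).\tag{6}$$

*Proof.* Assume that $\tilde E=\tilde E(R)$ is finite. A repeated word in either codebook forces $P_e^m\ge\frac12$, so assume there is none. Keep only the most frequent type in each codebook. For large $n$ the remaining sum rate is at least $R+\delta/2$.

By (6), there are a tilt $\Gamma$ and $\Gamma$-revealing channels $V_P$ with
$$I(P,V_P)+g_\Gamma(P)\le R,\qquad D(V_P\|W|P)\le\tilde E+\delta/2$$
for every joint type $P$ with the retained marginals. For large $n$ the remainder in Theorem 1 is below $\delta/4$. Hence some pair $(\mathbf u_i,\mathbf v_j)$, of joint type $P$ say, satisfies
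$$V_P^n(D_{ij}^c|\mathbf u_i,\mathbf v_j)\ge\frac\delta{4R+2\delta}.$$

Under $V_P^n(\cdot|\mathbf u_i,\mathbf v_j)$, the variable $\log(V_P^n/W^n)$ has mean $nD(V_P\|W|P)$. Its variance is at most $cn$, where $c$ depends only on $|\mathcal Z|$ and the smallest positive entry of $W$. Chebyshev's inequality gives
$$\frac\delta{4R+2\delta}\le e^{n(\tilde E+3\delta/4)}P_e^m+\frac{16c}{n\delta^2},$$
which proves the claim for large $n$. □

With $\sigma=0$ every channel is revealing and $g_\Gamma=0$, which recovers the sum-rate part of Haroutunian's bound.

To match (6) we need codes that protect every message pair. Let $\mathcal X,\mathcal Y$ be finite fields, let $p,q$ be positive distributions, and let $m:\mathcal S\times\mathcal Z\to(0,\infty)$ be a decoding metric. Put
$$\Lambda_{XY}(\rho)=\max_s\sum_zW(z|s)\Big[\sum_{x',y'}p(x')q(y')\Big(\frac{m(x',y',z)}{m(s,z)}\Big)^{\frac1{1+\rho}}\Big]^\rho,$$
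$$\Lambda_X(\rho)=\max_{s,y'}\sum_zW(z|s)\Big[\sum_{x'}p(x')\Big(\frac{m(x',y',z)}{m(s,z)}\Big)^{\frac1{1+\rho}}\Big]^\rho,$$
and define $\Lambda_Y$ symmetrically. For $d\in\mathcal S$, let
$$b(d)=-\log\max_s\sum_zW(z|s)\sqrt{m(s+d,z)/m(s,z)}.$$
With $H_X=H(p)$, $H_Y=H(q)$ and $H_{XY}=H_X+H_Y$, set
$$E_\beta=\max_{0\le\rho\le1}[-\log\Lambda_\beta(\rho)-\rho R_\beta],\qquad E_D=\min_\beta\min_\Delta\mathbb E\,b(\Delta).$$
Here $\Delta$ ranges over the random variables on $\mathcal S_\beta$ with $H(\Delta)\ge H_\beta-R_\beta$.

**Theorem 3 (Coding bound).** *For any DM-MAC whose input alphabets are finite fields, any such $p,q,m$, and any $0<R_X<H(p)$ and $0<R_Y<H(q)$,*
$$E_m(R_X,R_Y)\ge\min\{E_X,E_Y,E_{XY},E_D\}.$$

**Theorem 4 (Reliability function).** *Let $W_0$ be a regular additive MAC with noise distribution $w$. Let $\epsilon>0$, and let $\mathcal K\subset\mathcal R(w)$ be compact. Then $W_0$ has an open neighborhood $\mathcal N$, among all MACs with the same alphabets, with the following properties.*

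*(a) For every $W\in\mathcal N$, we have $E_m(R_X,R_Y)\le E^\star(R_X+R_Y)$ whenever $R_X+R_Y\ge\epsilon$.*

*(b) For every $W\in\mathcal N$, the function $R+E^\star(R)$ has a unique minimizer $R_{cr}$, the critical rate, and*
$$E_m(R_X,R_Y)=E^\star(R_X+R_Y)\quad\text{for all }(R_X,R_Y)\in\mathcal K\text{ with }R_X+R_Y\ge R_{cr}.\tag{7}$$
*As $W\to W_0$, $R_{cr}$ tends to $\log|\mathcal S|-H(w_1)$, and the smallest zero of $E^\star$ tends to $\log|\mathcal S|-H(w)$.*

*(c) For Lebesgue-almost every $W\in\mathcal N$, we have $E_m<\min\{E_{sp},E_{av}\}$ at all pairs in (7) with $E_m>0$, except for finitely many values of $R_X+R_Y$.*

By (c), no bound that also holds for average error can yield (7) in general. The next result shows that (7) can cover nearly all rate pairs above the critical sum rate.

**Corollary 1.** *Let $0<\tau<\frac12$ and $\epsilon>0$. There is a nonempty open set of MACs with binary inputs and four outputs for which $E_m(R_X,R_Y)=E^\star(R_X+R_Y)$ whenever*
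$$R_X\ge\epsilon,\qquad R_Y\ge\epsilon,\qquad R_X+R_Y\ge R_{cr}.$$
*For these channels, $R_{cr}$ and the smallest zero of $E^\star$ are within $\epsilon$ of the critical rate and the capacity, respectively, of the binary symmetric channel with crossover probability $\tau$.*

*Proof.* Take the noise $U=(B_1,B_1\oplus B_2)$, where $B_1,B_2$ are independent bits with means $\tau_1$ and $\tau$. Let $c_i=\log2-H(B_i)$, and choose $0<\tau_1<\frac12$ with $c_1<\epsilon/2$. Every $w_\rho$ has the same form with both means below $\frac12$, so the channel is regular.

Let $e(R)$ be the random coding exponent of the binary symmetric channel with crossover probability $\tau$. For $\beta=X,Y$, the noise is determined by its coset and the sum of its two components. Thus (5) and data processing give $e_X,e_Y\ge e$. For $\beta=XY$, restrict (5) to independent $B_1,B_2$ with $B_1$ of mean $\tau_1$. This gives $e_{XY}(R)\le e(R-c_1)$.

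The function $e$ is nonincreasing, and strictly decreasing on $[0,c_2]$. Hence
$$\mathcal K=\{R_X,R_Y\ge\epsilon,\ R_X+R_Y\le c_2+\epsilon/2\}\subset\mathcal R(w),$$
and Theorem 4(b) applies. Its two limits are the sums of the critical rates and of the capacities of the two binary channels. In particular, for $W$ near $W_0$, $E^\star$ vanishes beyond $c_2+\epsilon/2$, and by (a) so does $E_m$. □

For $\tau=0.1$ and small $\epsilon$, the exact positive exponents cover sum rates from about $0.19$ to $0.53$ bit.

## 4 Appendix

We first construct correlated pairs of codewords. In Lemmas 1 and 2, a tilt $\Gamma$ is fixed.

**Lemma 1.** *Any distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$ have a coupling $\gamma$ with*
$$\sum\gamma\log\frac\gamma{\mu\nu(1+k)}\le\tfrac5{12}\big[D(\mu\|p)+D(\nu\|q)\big].$$

*Proof.* Expectations are under $\mu\times\nu$. Let
$$k_1=\mathbb E[k|X],\qquad k_2=\mathbb E[k|Y],\qquad k_0=\mathbb Ek,\qquad r=k_1+k_2-k_0.$$
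Then $\gamma=\mu\nu(1+k-r)$ has the required marginals. It is nonnegative because $k,k_0,k_1,k_2$ are all bounded by $\frac14$ in absolute value. Since $\log t\le t-1$, the sum in the lemma is at most
$$-k_0+\mathbb E\frac{r^2}{1+k}\le|k_0|+\tfrac43\big(\mathbb Ek_1^2+\mathbb Ek_2^2\big),$$
where we used $\mathbb Er^2=\mathbb Ek_1^2+\mathbb Ek_2^2-k_0^2$.

Put $d_1=\|\mu-p\|_1$ and $d_2=\|\nu-q\|_1$. The centering of $k$ gives $|k_1|\le d_2/4$, $|k_2|\le d_1/4$ and $|k_0|\le d_1d_2/4$. The bound is therefore at most $\frac5{24}(d_1^2+d_2^2)$, and Pinsker's inequality finishes the proof. □

**Lemma 2.** *Let $P_1,P_2$ be distributions on $\mathcal X^n,\mathcal Y^n$, and put $\mu=P_1T_X^n$ and $\nu=P_2T_Y^n$. Some coupling $(X^n,Y^n)$ of $P_1,P_2$ satisfies*
$$I(X^n\wedge Y^n)\le\sum_{t=1}^n\mathbb E\log K(X_t,Y_t)+\tfrac5{12}\big[D(\mu\|p^n)+D(\nu\|q^n)\big].$$

*Proof.* Couple $\mu$ and $\nu$ one letter at a time. Given both pasts, draw $(\tilde x_t,\tilde y_t)$ from the coupling of $\mu(\cdot|\tilde x^{t-1})$ and $\nu(\cdot|\tilde y^{t-1})$ given by Lemma 1. The resulting law $\gamma$ has marginals $\mu,\nu$. With $\kappa=\prod_t(1+k(\tilde x_t,\tilde y_t))$, the chain rule gives
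$$\sum\gamma\log\frac\gamma{\mu\nu\kappa}\le\tfrac5{12}\big[D(\mu\|p^n)+D(\nu\|q^n)\big].\tag{8}$$

Let $\omega=P_1(\mathbf x)T_X^n(\tilde{\mathbf x}|\mathbf x)P_2(\mathbf y)T_Y^n(\tilde{\mathbf y}|\mathbf y)$. The distribution $\pi=\omega\gamma/(\mu\nu)$ has marginals $P_1$ in $\mathbf x$ and $P_2$ in $\mathbf y$. The left side of (8) equals $\sum\pi\log(\pi/(\omega\kappa))$. By the centering of $k$,
$$\sum_{\tilde{\mathbf x},\tilde{\mathbf y}}\omega\kappa=P_1(\mathbf x)P_2(\mathbf y)\prod_tK(x_t,y_t).$$
The log-sum inequality now proves the claim for the $(\mathbf x,\mathbf y)$ marginal of $\pi$. □

*Proof of Theorem 1.* Apply Lemma 2 to the uniform distributions on the two codebooks. Let $\hat P$ be the joint type of $(X^n,Y^n)$, and put
$$a_X=D\big(\mu\|(P_XT_X)^n\big),\qquad a_Y=D\big(\nu\|(P_YT_Y)^n\big).$$
The one-letter marginals of $\mu$ average to $P_XT_X$. Hence $D(\mu\|p^n)=a_X+nD(P_XT_X\|p)$, and similarly for $\nu$. Lemma 2 thus reads
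$$\log MN-H(X^nY^n)\le n\,\mathbb E\,g_\Gamma(\hat P)+\tfrac5{12}(a_X+a_Y).\tag{9}$$

Generate $Z^n$ from $(X^n,Y^n)$ through $V_{\hat P}^n$. Fano's inequality and the bound $H(\hat P)\le|\mathcal S|\log(n+1)$ give
$$H(X^nY^n)\le I(X^nY^n\wedge Z^n|\hat P)+|\mathcal S|\log(n+1)+\log2+\lambda\log MN.\tag{10}$$
For each value $P$ of $\hat P$,
$$I(X^nY^n\wedge Z^n|\hat P=P)=nI(P,V_P)-D\big(P_{Z^n|\hat P=P}\,\|\,(PV_P)^n\big).$$

Pass both arguments of this divergence through the channel $G_X^n$ that belongs to $V_P$. The second becomes $(P_XT_X)^n$. The first becomes $P_{X^n|\hat P=P}T_X^n$, whose average over $\hat P$ is $\mu$. By data processing and convexity, the average divergence is at least $a_X$. In the same way it is at least $a_Y$. Therefore
$$I(X^nY^n\wedge Z^n|\hat P)\le n\,\mathbb E\,I(\hat P,V_{\hat P})-\tfrac12(a_X+a_Y).\tag{11}$$
Add (9), (10) and (11), and use $\frac5{12}<\frac12$. □

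*Proof of Theorem 3.* Choose types $p_n\to p$, and an integer $a$ such that $\bar M=|\mathcal X|^{a-n}|\mathcal T_{p_n}|$ lies between $2e^{nR_X}$ and $2|\mathcal X|e^{nR_X}$. Let $k\mapsto\mathbf u_k$ be a uniformly random affine map from $\mathcal X^a$ to $\mathcal X^n$. Define $q_n$, $\bar N$ and an independent map $l\mapsto\mathbf v_l$ likewise.

Retain the words in $\mathcal T_{p_n}$ and $\mathcal T_{q_n}$. Decode by maximizing the product metric $m^n$ over the retained pairs, counting ties as errors. The words are pairwise independent. By Chebyshev's inequality, at least $e^{nR_X}$ and $e^{nR_Y}$ words are retained with probability tending to one.

Fix $\delta>0$. Call a sequence *admissible* if, for some $\beta$, it lies in $\mathcal S_\beta^n$ and its type has entropy at least $H_\beta-R_\beta-\delta$. The difference $(\mathbf u_k-\mathbf u_i,\mathbf v_l-\mathbf v_j)$ depends only on $(k-i,l-j)$. It is uniform on $\mathcal S_\beta^n$, where $\beta$ records which indices differ. There are at most $|\mathcal S_\beta|^ne^{-n(H_\beta-R_\beta)+o(n)}$ index differences of kind $\beta$. By the union bound, with probability tending to one, all distinct index pairs give admissible differences.

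Let $E^\delta$ be the minimum in the theorem, with the entropy thresholds in $E_D$ lowered by $\delta$. By compactness, $E^\delta$ tends to that minimum as $\delta\to0$.

Fix $(i,j)$ and write $\mathbf s=(\mathbf u_i,\mathbf v_j)$. For $(k,l)\ne(i,j)$, let $\mathcal A_{kl}(\mathbf z)$ be the event that $(\mathbf u_k,\mathbf v_l)$ is retained, differs from $\mathbf s$ by an admissible sequence, and has metric at least $m^n(\mathbf s,\mathbf z)$. Put
$$\xi=\sum_{\mathbf z}W^n(\mathbf z|\mathbf s)\,1\Big\{\bigcup_{k,l}\mathcal A_{kl}(\mathbf z)\Big\}.$$
When all differences are admissible, $\xi$ is the error probability of a retained pair $(i,j)$.

Let $h=\lceil\sqrt n\rceil$. Condition on the words of a set $\mathcal I$ of at most $h+1$ index pairs that includes $(i,j)$. We claim that, uniformly in $\mathcal I$ and in these words,
$$\sum_{\mathbf z}W^n(\mathbf z|\mathbf s)\min\Big\{1,\sum_{k,l}\Pr(\mathcal A_{kl}(\mathbf z)|\mathcal I)\Big\}\le\eta,\qquad\eta=e^{-nE^\delta+o(n)}.\tag{12}$$

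In each codebook, the conditioning determines the $e^{o(n)}$ words indexed by the affine hull of the revealed indices. Every other word remains uniform. Split the pairs $(k,l)$ into $e^{o(n)}$ groups:

- one group with both indices outside the hulls;
- one group for each $l$ inside its hull, with $k$ outside, and symmetrically;
- single pairs with both indices inside.

Since $\min\{1,\cdot\}$ is subadditive, we may treat the groups separately.

The uniform distribution on $\mathcal T_{p_n}$ is at most $e^{o(n)}p^n$ pointwise, and similarly for $q$. By Markov's inequality, the inner sum for the first group is at most
$$e^{o(n)}\bar M\bar N\sum_{\mathbf x',\mathbf y'}p^n(\mathbf x')q^n(\mathbf y')\Big(\frac{m^n(\mathbf x',\mathbf y',\mathbf z)}{m^n(\mathbf s,\mathbf z)}\Big)^{\frac1{1+\rho}}.$$
Apply $\min\{1,t\}\le t^\rho$. The sum over $\mathbf z$ then factors over the letters, and for the best $\rho$ it is at most $e^{-nE_{XY}+o(n)}$. The same computation with $\mathbf y'=\mathbf v_l$ fixed gives $e^{-nE_X+o(n)}$, and with $\mathbf x'=\mathbf u_k$ fixed it gives $e^{-nE_Y+o(n)}$. A single pair contributes only if its difference $\mathbf d$ is admissible, and then it contributes at most $e^{-\sum_tb(d_t)}\le e^{-nE^\delta}$. This proves (12).

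We now show by induction on $t$ that $\mathbb E[\xi^t|\mathcal I]\le\eta^t$ whenever $|\mathcal I|\le h+1-t$. The case $t=0$ is trivial. For $t\ge1$ and fixed $\mathbf z$, consider
$$\mathbb E\Big[\xi^{t-1}1\Big\{\bigcup_{k,l}\mathcal A_{kl}(\mathbf z)\Big\}\,\Big|\,\mathcal I\Big].$$
Dropping the indicator bounds this by $\eta^{t-1}$. Alternatively, use the union bound and condition on $\mathcal I\cup\{(k,l)\}$, which determines $\mathcal A_{kl}(\mathbf z)$. This bounds it by $\eta^{t-1}\sum_{k,l}\Pr(\mathcal A_{kl}(\mathbf z)|\mathcal I)$. Taking the smaller bound and applying (12) completes the induction.

It follows that $\Pr(\xi>e^{n\delta}\eta)\le e^{-n\delta h}$. There are only $e^{O(n)}$ pairs $(i,j)$, so for large $n$ some code of the required size has $P_e^m\le e^{n\delta}\eta$. Let $\delta\to0$. □

We turn to Theorem 4. Fix a regular $W_0$ and a number $\bar\rho\ge1$. For a positive channel $W$, a positive distribution $Q$ on $\mathcal Z$, and $\alpha=1/(1+\rho)$, define
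$$c_{\rho,Q}(s)=\frac1{\alpha-1}\log\sum_zW(z|s)^\alpha Q(z)^{1-\alpha},\qquad V_{\rho,Q}(z|s)=W(z|s)^\alpha Q(z)^{1-\alpha}e^{(1-\alpha)c_{\rho,Q}(s)}.$$
Both are real-analytic in $(W,Q,\rho)$, including at $\rho=0$, where $c_{0,Q}(s)=D(W(\cdot|s)\|Q)$.

**Lemma 3.** *For $W$ in a ball around $W_0$ and $0\le\rho\le\bar\rho$, the equations*
$$\log\frac{P(x,y)}{P_X(x)P_Y(y)}+c_{\rho,Q}(x,y)=F\ \text{ for all }(x,y),\qquad Q=PV_{\rho,Q}\tag{13}$$
*have a solution $(P_\rho,Q_\rho,F_\rho)$ that is real-analytic in $(W,\rho)$, with $P_\rho,Q_\rho$ uniform at $W=W_0$. For almost every $W$ in the ball, $P_\rho$ is a product distribution for only finitely many $\rho$.*

*Proof.* At $W_0$, uniform $P$ and $Q$ solve (13), and $V_{\rho,Q}$ is the matrix $A=(w_\rho(z-s))$. Perturb $P$ and $Q$ by factors $1+f$ and $1+g$, where $f,g$ have mean zero, and perturb $F$ by $\dot F$. Let $J$ be the orthogonal projection whose kernel consists of the functions $f_1(x)+f_2(y)$. The linearized equations are
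$$Jf-Ag=\dot F,\qquad A^\top f=\alpha g+(1-\alpha)A^\top Ag.\tag{14}$$

Averaging the first gives $\dot F=0$. Each nontrivial character of $\mathcal S$ is an eigenvector of $J$, with eigenvalue $0$ or $1$. It is also an eigenvector of $A$ and $A^\top$, with eigenvalues $\theta$ and $\bar\theta$, where $0<|\theta|<1$ by regularity. Let $\hat f,\hat g$ be the corresponding coefficients. If the eigenvalue of $J$ is $0$, then $\hat g=0$ and hence $\hat f=0$. If it is $1$, then $\hat f=\theta\hat g$ and $\alpha(1-|\theta|^2)\hat g=0$, with the same conclusion.

The square system (14) is thus nonsingular. The analytic implicit function theorem, with its local uniqueness and the compactness of $[0,\bar\rho]$, gives the solution.

For the last claim take $\rho=0$, so that $\alpha=1$. The rows of $W_0$ indexed by $0$ and $d=(1,1)$ differ, so there are $z,z'$ with
$$\frac{w(z)}{w(z')}\ne\frac{w(z-d)}{w(z'-d)}.$$
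Move $W_0$ in the direction $\dot W$ with entries $+1$ at $(0,z),(d,z')$, entries $-1$ at $(0,z'),(d,z)$, and zeros elsewhere. Its row and column sums vanish. The derivative of the solution therefore satisfies
$$Jf-Ag+\ell=\dot F,\qquad g=A^\top f,\qquad\text{where }\ \ell(s)=\sum_\zeta\dot W(\zeta|s)\log W_0(\zeta|s).$$

If $P_0$ were a product for all $W$, then $Jf=0$. Since $J$ commutes with $A$ and $A^\top$, this would give $J\ell=0$. But $\ell(0,0)+\ell(1,1)\ne0=\ell(0,1)+\ell(1,0)$, so $J\ell\ne0$.

Hence the difference between $P_0$ and the product of its marginals is a nonzero analytic function of $W$, and it vanishes only on a null set. Outside that set, analyticity in $\rho$ proves the claim. □

From now on, $p,q$ denote the marginals of $P_\rho$, and
$$K=\frac{P_\rho}{p\times q},\qquad V_\rho=V_{\rho,Q_\rho},\qquad R(\rho)=L(P_\rho,V_\rho),\qquad E(\rho)=D(V_\rho\|W|P_\rho).$$
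At $W_0$ we have $R(\rho)=\log|\mathcal S|-H(w_\rho)$ and $E(\rho)=D(w_\rho\|w)$. Near $W_0$ no row of $W$ equals $Q_\rho$, so $E(\rho)>0$ exactly when $\rho>0$.

Expand $\log V_\rho$ and use (13). For all $P$ and $V$ this gives
$$D(V\|W|P)+\rho\Big[I(P,V)+\sum P\log K\Big]=\rho F_\rho+(1+\rho)D(V\|V_\rho|P)-\rho D(PV\|Q_\rho).\tag{15}$$
If $P\in\Pi(p,q)$, then $I(P)=D(P\|P_\rho)+\sum P\log K$. Data processing gives $D(PV\|Q_\rho)\le D(P\|P_\rho)+D(V\|V_\rho|P)$. Consequently
$$D(V\|W|P)+\rho L(P,V)\ge\rho F_\rho=E(\rho)+\rho R(\rho)\qquad\text{for }P\in\Pi(p,q).\tag{16}$$

For $\rho>0$, equality in (16) requires $D(V\|V_\rho|P)=0$ and $D(PV_\rho\|P_\rho V_\rho)=D(P\|P_\rho)$. A positive channel strictly contracts divergence, so equality holds only at $(P_\rho,V_\rho)$.

**Lemma 4.** *There is $\sigma>0$ such that, for all $W$ close enough to $W_0$ and all $0\le\rho\le\bar\rho$, the quadruple $\Gamma=(p,q,\sigma,(K-1)/\sigma^2)$ is a tilt with the following property. For every distribution $P$ on $\mathcal S$, some $\Gamma$-revealing channel $V_P$ satisfies*
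$$D(V_P\|W|P)=E(\rho),\qquad I(P,V_P)+g_\Gamma(P)\le R(\rho).$$

*Proof.* The derivative of $D(V_{t,Q_\rho}\|W|P)$ in $t$ is $t/(1+t)^3$ times the conditional variance of $\log(Q_\rho/W)$ given the input, under $P\times V_{t,Q_\rho}$. This variance is positive for every $P$. So the divergence has the form $t^2\chi$ with $\chi$ smooth and positive, and $t\sqrt\chi$ has a positive derivative in $t$ for $t\ge0$.

Consider the equation in $t$ that sets $t\sqrt\chi$ equal to its value at $(t,P)=(\rho,P_\rho)$. At $W_0$ the function $\chi$ does not depend on $P$, and the solution is $t=\rho$. By the implicit function theorem and compactness, for $W$ near $W_0$ there is a solution $t(P)\ge0$ on the whole simplex, smooth jointly in $(P,\rho,W)$, with $t(P_\rho)=\rho$.

Put $V_P=V_{t(P),Q_\rho}$, so that $D(V_P\|W|P)=E(\rho)$. As $W\to W_0$, the map $P\mapsto V_P$ converges in $C^2$, uniformly in $\rho$, to the constant matrix $A$ of Lemma 3. In particular, the matrices $V_P^{-1}$ are uniformly bounded.

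Regard $T_X$ as a matrix with rows indexed by $\mathcal S$. Then $G_X=V_P^{-1}T_X$ has row sums one and entries $(1-\sigma)p(x')+O(\sigma)$. It is a channel for small $\sigma$, and so is $G_Y=V_P^{-1}T_Y$.

The Hessian of $I(P,A)=H(PA)-H(w_\rho)$ on the simplex is negative definite, uniformly in $P$ and $\rho$. The Hessian of $g_\Gamma$ is $O(\sigma^2)$. Thus we can fix a small $\sigma$ so that, for all $W$ near $W_0$, the function
$$\Phi(P)=I(P,V_P)+g_\Gamma(P)$$
is concave. We shrink the neighborhood further so that $|K-1|\le\sigma^2/4$. Since $P_\rho$ has marginals $p,q$, the function $K-1$ is centered, and $\Gamma$ is a tilt.

For $\rho>0$, (15) gives
$$\Phi(P)=R(\rho)+\tfrac{1+\rho}\rho D(V_P\|V_\rho|P)-D(PV_P\|Q_\rho)+\tfrac5{12}\big[D(P_XT_X\|p)+D(P_YT_Y\|q)\big].$$
For $\rho=0$ we have $V_P=W$, and (13) gives the same formula without the first divergence. Each divergence is nonnegative and vanishes at the interior point $P_\rho$, so its gradient vanishes there. By concavity, $\Phi(P)\le\Phi(P_\rho)=R(\rho)$. □

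**Lemma 5.** *For all $W$ close enough to $W_0$, the following holds whenever $(R_X,R_Y)\in\mathcal K$ and $R_X+R_Y=R(\rho)$ with $0\le\rho\le1$. We have $R_X<H(p)$ and $R_Y<H(q)$. Moreover, the quantities $E_X$, $E_Y$, $E_D$, $E_X^{LH}$ and $E_Y^{LH}$, computed with $p,q$ and $m(s,z)=K(s)W(z|s)$, all exceed $E(\rho)$.*

*Proof.* These quantities are lower semicontinuous in $(W,\rho,R_X,R_Y)$. By compactness it suffices to prove the strict inequalities at $W=W_0$, where $p,q$ are uniform and $m=W_0$. There (5) gives
$$E(\rho)=\rho H(w_\rho)-\psi_{XY}(\rho)\le e_{XY}(R_X+R_Y)<\min\{e_X(R_X),e_Y(R_Y)\}.\tag{17}$$
In particular, $R_X<\log|\mathcal X|$ and $R_Y<\log|\mathcal Y|$.

Let $0\le r\le1$, and put $\phi(y)=\sum_xw(x,y)^{1/(1+r)}$. Hölder's inequality gives
$$\Lambda_X(r)=|\mathcal X|^{-r}\max_{y'}\sum_y\phi(y)\phi(y+y')^r=|\mathcal X|^{-r}e^{\psi_X(r)}.$$
Hence $E_X=e_X(R_X)$.

Next, in (4) let $U=Z-(X,Y)$. Then $D(V\|W_0|P)\ge D(P_U\|w)$ and $L_X\ge\log|\mathcal X|-H(U|\bar U)$, where $\bar U$ is the coset modulo $\mathcal S_X$. By (5), $E_X^{LH}\ge e_X(R_X)$. The terms for $Y$ are symmetric, and (17) settles all four.

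It remains to treat $E_D$. Let $\Delta$ take values in $\mathcal S_\beta$, with $H(\Delta)\ge\log|\mathcal S_\beta|-R_\beta$. Given $\Delta=d$, draw $U$ from $e^{b(d)}\sqrt{w(u)w(u-d)}$, and put $U'=U-\Delta$. Then $U$ and $U'$ have the same coset $\bar U$, and
$$\mathbb E\,b(\Delta)=\tfrac12\big[D(P_U\|w)+D(P_{U'}\|w)\big]+\Xi,\qquad\Xi=\tfrac12\big[I(U\wedge\Delta)+I(U'\wedge\Delta)\big].$$
Since $H(U|\Delta)=H(U'|\Delta)=H(UU')-H(\Delta)$, we also have
$$\Xi=H(\Delta)+I(U\wedge U'|\bar U)-\tfrac12\big[H(U|\bar U)+H(U'|\bar U)\big].$$
Using $\Xi\ge r\Xi$ and (5), we obtain
$$\mathbb E\,b(\Delta)\ge rH(\Delta)+rI(U\wedge U'|\bar U)-\psi_\beta(r).\tag{18}$$
For $\beta=X,Y$, this gives $\mathbb E\,b(\Delta)\ge e_\beta(R_\beta)>E(\rho)$.

For $\beta=XY$ we have $H(\Delta)\ge H(w_\rho)$. Then (18) with $r=\rho$ gives $\mathbb E\,b(\Delta)\ge E(\rho)$. If $\rho>0$, equality would make $U,U'$ independent with law $w_\rho$, and would give $H(U-U')=H(U)$. Then $U-U'$ would be independent of $U'$, so all translates of $w_\rho$ would coincide, contrary to regularity. If $\rho=0$, then $\Delta$ is not constant and $b(d)>0$ for $d\ne0$, so again the inequality is strict. □

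*Proof of Theorem 4.* Decrease $\epsilon$ so that $R_X+R_Y\ge\epsilon$ on $\mathcal K$. Choose $\bar\rho\ge1$ with $\log|\mathcal S|-H(w_{\bar\rho})<\epsilon$. Let $\mathcal N$ be a ball on which Lemmas 3–5 hold and $R(\bar\rho)<\epsilon$.

By (16), for all $R\ge0$ and $0\le\rho\le\bar\rho$,
$$E^\star(R)\ge E(\rho)+\rho\,(R(\rho)-R).\tag{19}$$
For any $P_X,P_Y$, Lemma 2 with $n=1$ and the tilt of Lemma 4 gives a coupling $P$ with $I(P)\le g_\Gamma(P)$. Lemma 4 then gives $L(P,V_P)\le R(\rho)$. Hence $E^\star(R(\rho))=E(\rho)$.

Since $E^\star$ is nonincreasing and $R(\rho)$ is continuous, the smallest zero of $E^\star$ is $R(0)$. By (19) and the equality case of (16) with $\rho=1$, the unique minimizer of $R+E^\star(R)$ is $R_{cr}=R(1)$. The two limits in (b) follow.

(a) Lemma 4 gives $\tilde E(R(\rho))\le E(\rho)$. Let $R=R_X+R_Y\ge\epsilon$. If $R>R(0)$, Theorem 2 gives $E_m=0$. Otherwise, every $R'$ slightly below $R$ equals $R(\rho)$ for some $\rho\le\bar\rho$. Theorem 2 and (19) give
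$$E_m(R_X,R_Y)\le E(\rho)\le E^\star(R)+\bar\rho\,(R-R').$$
Let $R'\uparrow R$.

(b) Only achievability remains, and only for $R(1)\le R\le R(0)$. Write $R=R(\rho)$ with $0\le\rho\le1$, and take $m=KW$. By (13),
$$\sum_{x',y'}p(x')q(y')m(x',y',z)^\alpha=\sum_{s'}P_\rho(s')K(s')^{\alpha-1}W(z|s')^\alpha=e^{-(1-\alpha)F_\rho}Q_\rho(z)^\alpha.$$
Since $\alpha\rho=1-\alpha$, the expression maximized in $\Lambda_{XY}(\rho)$ equals
$$e^{-\rho(1-\alpha)F_\rho}K(s)^{\alpha-1}\sum_zW(z|s)^\alpha Q_\rho(z)^{1-\alpha}=e^{-\rho F_\rho}$$
for every $s$. Thus $E_{XY}\ge\rho(F_\rho-R)=E(\rho)$. Theorem 3 and Lemma 5 give $E_m\ge E(\rho)=E^\star(R)$.

(c) Here $\rho>0$. By Lemma 3 we may assume that $P_\rho$ is not a product. By (16), every pair $(P,V)$ in (4) satisfies
$$D(V\|W|P)+I(P)+|L-R|^+\ge D(V\|W|P)+I(P)+\rho(L-R)\ge E(\rho).$$
Equality would need both $P=P_\rho$ and $I(P)=0$, which is impossible. With Lemma 5, it follows that $\min_\beta E_\beta^{LH}>E(\rho)=E_m$.

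This minimum is a lower bound on $E_{av}$. It is also a lower bound on (2): take $P_{XY}=p\times q$ there, and note that every $V$ allowed in the infimum has $L_\beta<R_\beta$ for some $\beta$. □
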